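# Bayesian A* Tree Search is Optimal at Every Budget: The Heuristic as an Attitude to Risk

Claude

*Autonomous unpublished manuscript*

**Abstract** *Inadmissible heuristics are usually seen as approximations that give up optimality for speed. We ask what they optimize, in the road tracking ensemble of Coughlan and Yuille (2002). On a tree with branching factor $Q$, we prove that A\* with any constant heuristic $H$ exactly maximizes the expected utility of the length of road explored, where the utility has constant risk aversion $H-\log Q$. This holds among all searches that proceed by node expansion, for every ensemble and every finite budget. Apart from a trivial case, no other utility always admits a search that is best at all budgets. If the road has geometric length, the running time of a suitable A\* is stochastically minimal. We also find the exact optimal constant in the linear expected complexity. The main tool is a finite-horizon optimality theorem for best-first search of a branching random walk.*

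Keywords: (I) Heuristic Search, (II) A\*, (III) Risk Sensitivity, (IV) Branching Random Walk, (V) Sequential Decoding.

## 1 Introduction

A Bayesian model puts a distribution on problem instances, and so gives every search algorithm an expected performance. It therefore makes sense to ask for the best algorithm. One does not expect a simple answer. A search with time to spare can afford to explore, so the best strategy normally depends on the budget.

Coughlan and Yuille (2002) studied A\* on the road tracking model of Geman and Jedynak (1996). Their heuristic credits each unexplored segment with a constant reward $H$. For a class of ensembles and inadmissible values of $H$, they bounded the expected number of expansions by a constant times the road length $N$. They also observed that a large $H$ makes the search conservative, while a small $H$ makes it fast but prone to error.

We ask whether there is a problem that A\* with heuristic $H$ solves exactly. Let $D_T$ be the number of road segments among the first $T$ segments expanded. We prove the following.

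1. For every $H$ and every $T$, A\* maximizes $E\,u_H(D_T)$, where $u_H$ is the exponential utility with risk aversion $H-\log Q$ (Theorem 4).
2. If the road has geometric length and a recognizable end, one choice of $H$ maximizes the probability of finishing by every deadline simultaneously (Theorem 5).
3. No other utilities or length distributions admit such a search in all ensembles, apart from trivial ones (Theorem 6).
4. When the order parameter $K_B$ is positive, the least expected cost of tracking $N$ segments with expected error $o(N)$ is $(C+o(1))N$, for an explicit constant $C$ (Theorems 7 and 8).

Two bodies of earlier work are closest to ours.

The first concerns A\* and sequential decoding. The optimality theorem of Dechter and Pearl (1985) compares algorithms that must return a best path, and does not cover inadmissible heuristics. Tuisov (2026) derives weighted A\* as a myopic policy under a set of approximations. In coding theory, A\* with constant $H$ is the stack algorithm (Zigangirov 1966, Jelinek 1969), and $H=\log Q$ gives the Fano metric. Massey (1972) showed that this metric ranks paths by posterior probability, which is optimality for a single step. The lower bounds of Jacobs and Berlekamp (1967) and Arıkan (1996) determine when moments of the computation diverge. They do not identify the best algorithm at a given budget, or the best constant.

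The second concerns greedy search and bandits. Aldous (1992) conjectured that best-first search of a branching random walk is optimal, in the sense of stochastic domination, for finding a vertex of large value. Stacey (1999) disproved this, while showing that in a weaker sense no search is significantly better. Our Theorem 3 shows that exact stochastic domination does hold for the value of a uniformly chosen visited vertex. Index theorems for branching bandits (Gittins 1979, Whittle 1981, Weiss 1988) treat discounted rewards, which amounts to averaging over a geometric budget. Feldman (1962) and Rodman (1978) proved finite-horizon optimality of the myopic rule when exactly one of a fixed set of arms is good, a problem without branching. We borrow from the bandit literature the idea of interchanging two blocks of play. The new step is an inequality for such blocks that holds coefficient by coefficient in the discount factor, and hence at each budget separately.

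Section (2) defines the problem. Section (3) proves optimality and Section (4) proves the converse. Section (5) computes the optimal constant, using a classical identity stated in Appendix A.

## 2 Problem Formulation

### 2.1 The Geman and Jedynak Model

We work on the infinite $Q$-ary tree, $Q\ge2$. A *segment* is a nonempty word $v=(t_1,\dots,t_n)$ of moves in $\{1,\dots,Q\}$, and $|v|=n$ is its depth. The road $X_1,X_2,\dots$ is formed by independent moves with law $P_{\Delta G}$. Given the road, the segments carry independent observations, with law $P_{on}$ on the road and $P_{off}$ elsewhere. An *ensemble* is a choice of these three laws, all strictly positive on finite alphabets. Logarithms are natural.

If $y_1,\dots,y_n$ are the observations along the path to $v$, its *weight* and its *reward* are

$$W(v)=\prod_{i=1}^n P_{\Delta G}(t_i)\frac{P_{on}(y_i)}{P_{off}(y_i)},\qquad r(v)=\log W(v)+n\log Q. \tag{1}$$

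This $r$ is the reward function of Coughlan and Yuille. We write $Pr$ and $E$ for the ensemble. We write $Pr_0$ and $E_0$ for the tree with no road, in which all observations have law $P_{off}$. Let $F_i$ be the set of segments whose path first leaves the road at move $i$.

### 2.2 What Should a Search Maximize? Budgets and Utilities

*Expanding* a node removes it from the queue, adds its $Q$ children, and reveals their observations. The root is expanded at time $0$. At each time $s\ge1$, a *search* expands a queued segment $v_s$. Its choice may depend on everything seen so far and on independent randomization. Its computation and memory are unrestricted, and it may be designed for one particular budget.

Let $D_T$ be the number of road segments among $v_1,\dots,v_T$. These segments are necessarily $X_1,\dots,X_{D_T}$. A *utility* is a nondecreasing function $u$ with $u(0)=0$, and $a_n=u(n)-u(n-1)$ are its increments. A search is *uniformly optimal* for $u$ if it maximizes $E\,u(D_T)$ for all $T$ at once.

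### 2.3 A*

A\* with heuristic $H\in\mathbb R$ always expands a queued segment with the largest *A\* reward*

$$S(v)=r(v)-H|v|=\log\big(q^{|v|}W(v)\big),\qquad q=Qe^{-H}. \tag{2}$$

Our $H$ is the sum $H_L+H_P$ of Coughlan and Yuille. We associate with it the utility

$$u_H(n)=1+q+\dots+q^{n-1}. \tag{3}$$

Put $\eta=H-\log Q$. If $\eta=0$ then $u_H(n)=n$. Otherwise $u_H(n)$ is a positive multiple of $(1-e^{-\eta n})/\eta$, the utility with constant absolute risk aversion $\eta$ (Pratt 1964).

## 3 Optimality Proof for Constant Heuristics

A standard change of measure removes the road from the problem.

**Theorem 1.** *For every search and every utility,*
$$E\,u(D_T)=E_0\sum_{s=1}^T a_{|v_s|}W(v_s).$$

**Proof.** Fix a segment $v=(t_1,\dots,t_n)$. A search reads nothing strictly below $v$ before expanding $v$. So the event $\{v_s=v\}$ depends only on the randomization and on the observations that are not strictly below $v$.

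The event $X_n=v$ has probability $\prod_i P_{\Delta G}(t_i)$. Given this event, those observations have density $\prod_i P_{on}(y_i)/P_{off}(y_i)$ with respect to $Pr_0$. Hence
$$Pr\{v_s=v=X_n\}=E_0[W(v);\,v_s=v].$$
Multiply by $a_n$ and sum over $v$ and $s\le T$. ∎

Under $Pr_0$ the A\* rewards form a branching random walk, so we now study such walks in general. Fix the law of a random vector $(\xi_1,\dots,\xi_Q)\in\mathbb R^Q$, whose coordinates may be dependent. Fix also a nondecreasing function $f\ge0$, bounded for now.

Start from any finite nonempty queue of nodes with real *values*. Expanding a node of value $x$ earns $f(x)$ and replaces it by children of values $x+\xi_1,\dots,x+\xi_Q$. Each node uses an independent copy of the vector. A search is *best-first* if it always expands a node of largest value.

Let $w$ be a node of value $b$, and let $c\ge b$. The *run of $w$ above $c$* expands $w$, and then keeps expanding the best queued descendant of $w$ for as long as its value is strictly greater than $c$. Ties are broken lexicographically. When $c=b$ we call this the *full run* of $w$.

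If a run has length $\sigma\in\{1,2,\dots,\infty\}$ and expands values $x_0,x_1,\dots$, we attach to it two formal power series:

$$\sum_{s\ge0}z^s\,Pr\{\sigma>s\}\quad\text{(length)},\qquad \sum_{s\ge0}z^s\,E[f(x_s);\sigma>s]\quad\text{(earnings)}.$$

For a full run from value $x$, call these $\Lambda$ and $R_x$. Write $\preceq$ for coefficientwise inequality. Changing $x$ merely translates all values in a full run. So $\Lambda$ does not depend on $x$, and

$$R_x\preceq R_{x'}\quad\text{for }x\le x'. \tag{4}$$

**Theorem 2.** *Let $b\le c$, and let $\Lambda_*,R_*$ be the length and earnings series of the run above $c$ of a node of value $b$. Then*
$$\Lambda R_*\preceq\Lambda_*R_c.$$

**Proof.** Follow the full run of the node. It begins with the run above $c$. Suppose that this part ends and that the best queued descendant has value $x>b$. That descendant is expanded next. Any of its own descendants with value above $x$ beats every other candidate, so the ensuing expansions are exactly its full run. When that run ends, the same reasoning applies again.

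Thus the full run from $b$ consists of the run above $c$ followed by a possibly empty sequence of full runs. Let these start at steps $s_1<s_2<\dots$, from values $b_1,b_2,\dots$, all greater than $b$. Each starts in an unexplored subtree, so given the past it has the law of a full run from $b_i$.

Set $\Phi=E\sum_i z^{s_i}$, whose coefficients lie in $[0,1]$. Using (4),

$$\Lambda=\Lambda_*+\Phi\Lambda,\qquad R_b=R_*+E\sum_i z^{s_i}R_{b_i}\succeq R_*+\Phi R_b .$$

Multiply the second relation by $\Lambda$, which has nonnegative coefficients, and substitute the first:

$$\Lambda R_*\preceq(\Lambda-\Phi\Lambda)R_b=\Lambda_*R_b\preceq\Lambda_*R_c.\qquad∎$$

This inequality is exactly what is needed to interchange two runs under a fixed budget.

**Theorem 3.** *For every initial queue, every nondecreasing $f\ge0$ and every $T$, any best-first search maximizes the expected earnings of the first $T$ expansions.*

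**Proof.** By monotone convergence we may assume that $f$ is bounded. We use induction on $T$. The case $T=1$ is clear.

For a queued node $w$, let $J(w)$ be the expected earnings from expanding $w$ and then making $T-1$ best-first expansions. By the induction hypothesis, $J(w)$ is the most that any search starting with $w$ can earn. In particular it does not depend on tie-breaking, and it is the same for queued nodes of equal value. It suffices to prove $J(w)\le J(v)$ when $v$ has the largest value $c$ and $w$ has value $b<c$.

Compare two searches:

- Search I makes the run of $w$ above $c$, then the full run of $v$, and then continues best-first.
- Search II makes the same two runs in the opposite order, and then continues in the same way.

Search I is best-first after its first step. Indeed, during its first run all nodes outside the subtree of $w$ have value at most $c$. When that run ends, the whole queue has values at most $c$, so $v$ is a best node and its full run is best-first. Hence Search I earns $J(w)$. Search II starts with $v$, so it earns at most $J(v)$.

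The two runs use disjoint subtrees and are independent. If both are finite, the two searches reach the same queue at the same time, and their later earnings cancel. Otherwise neither search gets beyond the two runs.

The series $E[z^\sigma;\sigma<\infty]$ for the two runs are $G=1-(1-z)\Lambda$ and $G_*=1-(1-z)\Lambda_*$. Numbering steps from $0$, the expected advantage of Search II at step $s$ is therefore the coefficient of $z^s$ in

$$(R_c+GR_*)-(R_*+G_*R_c)=(1-z)(\Lambda_*R_c-\Lambda R_*).$$

The sum over $s<T$ is the coefficient of $z^{T-1}$ in $\Lambda_*R_c-\Lambda R_*$. This is nonnegative by Theorem 2. ∎

Our main result follows.

**Theorem 4.** *For every ensemble and every real $H$, A\* with heuristic $H$ is uniformly optimal for $u_H$, whatever its tie-breaking rule.*

**Proof.** For $u_H$ we have $a_{|v|}W(v)=q^{-1}e^{S(v)}$. Under $Pr_0$, the increments of $S$ from a node to its children are
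$$\xi_j=\log\big(qP_{\Delta G}(j)P_{on}(y_j)/P_{off}(y_j)\big),$$
and these vectors are independent and identically distributed across nodes. Apply Theorem 1, and then Theorem 3 with $f(x)=e^x$. ∎

No condition on an order parameter is needed. The choice $H=\log Q$ maximizes $E\,D_T$. Larger heuristics are risk averse and smaller ones are risk seeking. For example, suppose that the prior is uniform and that a permutation of the alphabet exchanges $P_{on}$ and $P_{off}$. The Bhattacharyya heuristic of Coughlan and Yuille is then $H=0$, so it maximizes $E\,Q^{D_T}$.

Since $u_H$ is strictly increasing, no search has a $D_T$ that strictly dominates that of A\* in the stochastic order. Every "inadmissible" constant heuristic is thus admissible in the sense of decision theory.

Risk-averse heuristics also solve a problem about running time. Suppose that the road ends at $X_L$, where $L\ge1$ is an independent random length. The search is told when it expands $X_L$, and $\tau$ is the time at which this happens.

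**Theorem 5.** *Let $Pr\{L=n\}=(1-q)q^{n-1}$ with $0<q<1$. Then A\* with $H=\log(Q/q)$ maximizes $Pr\{\tau\le T\}$ for every $T$.*

**Proof.** Nothing below $X_L$ is read before time $\tau$. We may therefore let the road continue forever, and run the search as though the end were never announced. This run is independent of $L$, and $\tau\le T$ exactly when $L\le D_T$. Hence
$$Pr\{\tau\le T\}=E[1-q^{D_T}]=(1-q)\,E\,u_H(D_T).$$
Apply Theorem 4. ∎

## 4 Alternative Utilities

One might hope to serve other utilities with heuristics that vary with depth, or with searches unlike A\*. This is impossible.

**Theorem 6.** *Fix $Q$ and $P_{\Delta G}$. Suppose that a utility $u$ has a uniformly optimal search for every pair $P_{on},P_{off}$. Then either $a_n=0$ for all $n\ge2$, or $u$ is a positive multiple of some $u_H$. In the second case, every uniformly optimal search is almost surely A\* with heuristic $H$.*

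**Proof.** By Theorem 1 we may work under $Pr_0$. Call $g(v)=a_{|v|}W(v)$ the *gain* of $v$. After any history of positive probability, a uniformly optimal search must maximize the expected gain of its next $k$ steps, for every $k$. Otherwise we could improve it at one budget by changing it on that history. Taking $k=1$, it always expands a node of largest gain. This proves the last assertion.

We use the following ensembles. Given $\lambda\ge1$ and finitely many positive numbers $\ell$, take

- one letter with $(P_{on},P_{off})=(1/4,\,1/(4\lambda))$,
- one letter with $(P_{on},P_{off})=(\delta\ell,\delta)$ for each $\ell$, and
- one letter carrying the remaining mass, which is positive for small $\delta$.

In this way any prescribed positive weights on a finite subtree occur with positive probability, while the first letter is unaffected by the prescription. Let $e_k=(1,\dots,1)$ have depth $k$.

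*Case 1: $a_1,a_2>0$.* Write $\gamma_n=a_{n+1}/a_n$. We show that if $a_1,\dots,a_{n+1}>0$ then $\gamma_{n+1}=\gamma_n$. Induction then gives $a_n=a_1\gamma_1^{n-1}$, as required.

Suppose that the two ratios differ, and call them $\gamma^-<\gamma^+$. Take a sibling of $e_n$ and the segment $e_{n+1}$. Name them $v^-$ and $v^+$ so that $\gamma_{|v^\pm|}=\gamma^\pm$. Choose $\lambda\ge1$ with $\gamma^+P_{\Delta G}(1)\lambda\ge2$, and let $0<\epsilon<1$.

Prescribe gain $3$ for $e_1,\dots,e_n$, gain $1+\epsilon$ for $v^-$, and gain $1$ for $v^+$. Give gain $1/2$ to all other children of the root and of $e_1,\dots,e_n$. The search must expand $e_1,\dots,e_n$ and then $v^-$.

Let $Y=\max_jP_{\Delta G}(j)P_{on}(y_j)/P_{off}(y_j)$ for a fresh set of children, so that $E_0Y\le1$. The expected gain at times $n+1$ and $n+2$ is

$$1+\epsilon+E_0\max\{1,(1+\epsilon)\gamma^-Y\}\le2+\epsilon(1+\gamma^-)+E_0(\gamma^-Y-1)^+ .$$

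Expanding $v^+$ instead, followed by a node of largest gain, gives at least $2+E_0(\gamma^+Y-1)^+$. With probability at least $1/(4\lambda)$ we have $Y\ge2/\gamma^+$, and then

$$(\gamma^+Y-1)^+-(\gamma^-Y-1)^+=\min\{\gamma^+Y-1,\,(\gamma^+-\gamma^-)Y\}\ge1-\gamma^-/\gamma^+ .$$

The left side is never negative. So the alternative is better by at least $(1-\gamma^-/\gamma^+)/(4\lambda)-\epsilon(1+\gamma^-)$. For small $\epsilon$ this is a contradiction.

In the remaining cases $a_1a_2=0$. Suppose, for a contradiction, that there is a least $m\ge2$ with $a_m>0$. Let $p=\min_jP_{\Delta G}(j)$.

*Case 2: $a_1>0$ and $a_2=0$.* Prescribe weight $1$ for $e_1$ and weight $\epsilon<1$ for its siblings. The search expands $e_1$ and then a sibling, so it cannot reach depth $m$ by time $m$. Its gain at times $2,\dots,m$ is at most $Qa_1\epsilon$. Expanding $e_2,\dots,e_m$ instead has expected gain at least $a_mp^{m-1}$, which is larger for small $\epsilon$.

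*Case 3: $a_1=0$.* Optimality at budget $m$ forces the search to descend one level at each of its first $m$ steps, since any deviation gains nothing. Prescribe likelihood ratio $1$ at all depths less than $m$, and ratio $\epsilon$ at depth $m$. The children of $v_{m-1}$ have total weight at most $\epsilon$. So the expected gain at times $m$ and $m+1$ is at most $\epsilon(a_m+a_{m+1})$. Expanding a sibling of $v_{m-1}$ and then its first child has expected gain at least $a_mp^m$, which is larger for small $\epsilon$. ∎

The proof of Theorem 5 shows that $Pr\{\tau\le T\}=E\,u(D_T)$, where $u$ is the distribution function of $L$. So a stochastically fastest search exists in every ensemble only when $L$ is geometric or identically $1$. In particular, this fails for every fixed length $N\ge2$.

## 5 The Least Expected Number of Expansions

Roads of geometric length nevertheless determine the optimal cost for long roads of fixed length. In this section A\* breaks ties lexicographically. Put $S_n=S(X_n)$, which is a random walk. The order parameter $K_B$ of Coughlan and Yuille is given by

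$$e^{-K_B/2}=\rho:=\sum_t\sqrt{P_{\Delta G}(t)}\ \sum_y\sqrt{P_{on}(y)P_{off}(y)} .$$

When $q=1$, direct calculation gives

$$E\,e^{-S_n/2}=E_0\sum_{|v|=n}e^{S(v)/2}=\rho^n. \tag{5}$$

By Jensen's inequality, the walk then has drift at least $K_B$.

We treat two situations together. Either $0<q<1$ and $L$ is as in Theorem 5, or $q=1$, $L=\infty$ and $K_B>0$. Let $M=\min_{1\le n\le L}S_n$ and let $t_1$ be the first move of the road. Let $(M',t_1')$ be an independent copy of $(M,t_1)$. Define

$$\Gamma_q=\exp\Big(\sum_{n\ge1}\frac{q^n}{n}E\min\{1,e^{-S_n}\}\Big),\qquad \kappa_q=\frac q2\,\Gamma_q\,E\big[e^{-\max(M,M')};\,t_1\ne t_1'\big]. \tag{6}$$

For $q<1$ we have $\Gamma_q\le1/(1-q)$, and (5) gives $\Gamma_1\le1/(1-\rho)$.

**Theorem 7.** *Given $L\ge i$, the expected number of segments of $F_i$ that A\* expands before $X_L$ (or ever, if $L=\infty$) is $\kappa_q$. Consequently, for $q<1$, the least value of $E\tau$ over all searches is $(1+\kappa_q)/(1-q)$.*

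**Proof.** We treat $i=1$. For general $i$ the argument is the same, with rewards measured from $X_{i-1}$.

Let $m(v)$ be the least A\* reward of a segment on the path to $v$. It takes countably many values. Let $\mu_j(x)$ be the $E_0$-expected number of segments with first move $j$ and $m(v)=x$. Changing measure as in Theorem 1, and using $1/W(X_n)=q^ne^{-S_n}$,

$$\mu_j(x)=\sum_{n\ge1}q^nE\Big[e^{-S_n};\,t_1=j,\ \min_{1\le l\le n}S_l=x\Big].$$

Define
$$h_j(x)=\sum_{k\ge1}q^{k-1}Pr\{t_1=j,\ S_k=x,\ S_l>x\text{ for }1\le l<k\},$$
$$\alpha=1+\sum_{l\ge1}q^lE[e^{-S_l};\,S_1,\dots,S_l\ge0],\qquad\beta=Pr\{S_l\ge0\text{ for }1\le l<L\}.$$

Splitting the walk at the first time it attains its minimum gives
$$\mu_j(x)=qe^{-x}h_j(x)\,\alpha,\qquad Pr\{t_1=j,M=x\}=h_j(x)\,\beta.$$
By Appendix A, $\alpha/\beta=\Gamma_q$. Hence

$$\mu_j(x)=q\,\Gamma_q\,e^{-x}\,Pr\{t_1=j,M=x\}. \tag{7}$$

In particular, almost surely each $F_i$ has only finitely many segments with $m(v)$ above any given level. Before expanding $X_n$, the algorithm can expand an off-road segment $v$ only if $v\in F_1\cup\dots\cup F_n$ and $m(v)\ge\min_{1\le l\le n}S_l$. So every road segment is eventually expanded.

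Say that $(x,j)$ *beats* $(x',j')$ if $x>x'$, or if $x=x'$ and $j<j'$. We claim that $v\in F_1$, with first move $j$, is expanded before $X_L$ exactly when $(m(v),j)$ beats $(M,t_1)$.

If it does, every segment on the path to $v$ has priority over the road segment attaining $M$. One of them is in the queue until $v$ is expanded, so $v$ comes first. If it does not, the segment attaining $m(v)$ has lower priority than every road segment up to $X_L$, and one of those is always in the queue. This proves the claim.

Given $(M,t_1)$, the observations in $F_1$ are independent with law $P_{off}$. By (7), the expected count is

$$q\,\Gamma_q\,E\big[e^{-M'};\ t_1'\ne t_1,\ (M',t_1')\text{ beats }(M,t_1)\big].$$

When $t_1\ne t_1'$, exactly one of the two pairs beats the other. By symmetry the count equals $\kappa_q$.

Summing over $i$ gives $E\tau=(1+\kappa_q)E L$ for A\*. This is minimal by Theorem 5. ∎

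We return to a road of fixed length $N$. A search now stops and reports the path to an expanded segment of depth $N$. Its *error* is the number of off-road segments on that path.

**Theorem 8.** *Suppose that $K_B>0$, and put $C=1+\kappa_1$. Then $C$ is finite, and:*

*(i) A\* with $H=\log Q$, stopped at its first expansion of depth $N$, makes at most $CN$ expansions on average. Its expected error is at most $\rho^2/(1-\rho)^3$.*

*(ii) Any sequence of searches with expected error $o(N)$ makes at least $(C-o(1))N$ expansions on average.*

Finiteness and the error bound use the classical cutoff-rate estimate of sequential decoding (Gallager 1968). What is new is the value of $C$ and the matching lower bound.

**Proof.** By (5), $Ee^{-M/2}\le\rho/(1-\rho)$. Since $\max(M,M')\ge(M+M')/2$, the constant $C$ is finite.

(i) The algorithm expands only segments among $X_1,\dots,X_N$ and in $F_1,\dots,F_N$. So Theorem 7 bounds its expected cost by $CN$.

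An error of $n$ requires the expansion of a segment of $F_{N+1-n}$ that lies $n$ moves off the road. Measured from the branch point, its A\* reward must be at least the subsequent minimum along the road. By Markov's inequality and (5), this has probability at most $\rho^nEe^{-M/2}$. Multiply by $n$ and sum.

(ii) Let a search stop at time $\Theta$, where we may assume $E\Theta<\infty$. Continue it arbitrarily afterwards. Fix $q<1$ and an integer $k$. Let $\bar\tau_k=E\min(\tau,k)$ for the optimal search of Theorem 5.

Mark each positive depth with probability $1-q$, independently of everything else. Let $L_1<L_2<\dots$ be the marked depths, and let $T_i$ be the time at which $X_{L_i}$ is expanded. Put $L_0=T_0=0$, with $X_0$ the root.

Condition on $L_1,\dots,L_i$, on $X_{L_i}$, on the randomization, and on all observations not strictly below $X_{L_i}$. This determines $T_i$ and the event $\{T_i\le\Theta\}$. The subtree below $X_{L_i}$ is a fresh instance, in which $X_{L_{i+1}}$ lies at a geometric depth. The expansions made inside this subtree form a search of it, which we extend arbitrarily if it terminates. By Theorem 5, on $\{T_i\le\Theta\}$ the conditional mean of $\min(T_{i+1}-T_i,k)$ is at least $\bar\tau_k$.

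On every outcome,
$$\sum_{i\ge0}\mathbf 1\{T_i\le\Theta\}\min(T_{i+1}-T_i,k)\le\Theta+k.$$
Also $T_i\le\Theta$ exactly when $L_i\le D_\Theta$, and the marks are independent of $D_\Theta$. So the expected number of such $i$ is $1+(1-q)E D_\Theta$. Therefore

$$E\Theta\ge(1-q)\,\bar\tau_k\,E D_\Theta-k. \tag{8}$$

By Theorem 7, $(1-q)\bar\tau_k\to1+\kappa_q$ as $k\to\infty$.

Now let $q\uparrow1$. The walk for $q$ is the walk for $q=1$ plus $n\log q$. For $q$ near $1$, all these walks lie above a single walk with positive drift. Couple the lengths so that $L\to\infty$. Then $M$ converges almost surely to its value at $q=1$, and likewise $M'$. Fatou's lemma, applied to both factors in (6), gives $\liminf\kappa_q\ge\kappa_1$.

Given $\epsilon>0$, we can therefore choose $q$ and $k$, independently of the search and of $N$, so that (8) gives $E\Theta\ge(C-\epsilon)E D_\Theta-k$. Finally, $D_\Theta$ is at least $N$ minus the error, so $E D_\Theta\ge N-o(N)$. ∎

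The condition $\Psi_1>\log Q$ of Coughlan and Yuille implies $K_B>0$. So Theorem 8 gives the best possible constant for every ensemble covered by their upper bound.

## 6 Conclusion

A constant heuristic in Bayesian A\* amounts to a choice of risk aversion, namely $H-\log Q$. Given that choice, neither lookahead nor knowledge of the budget can improve the search. Exponential utilities are the only nontrivial ones that always admit such a search. The same result yields stochastically minimal running times for roads of geometric length, and the exact linear cost for long roads of fixed length.

Our comparison class consists of searches that expand queued nodes. We make no claim about procedures that test segments far below the explored tree, as the active testing of Geman and Jedynak may do.

## Appendix A: The Spitzer–Baxter Identity

We use the following result (Spitzer 1956; Feller 1971, Chapter XVIII).

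**Spitzer–Baxter Identity.** *For any real random walk $S_n$ started at $0$, any $0<z<1$ and any $\theta\ge0$,*

$$1+\sum_{l\ge1}z^lE[e^{-\theta S_l};\,S_1,\dots,S_l\ge0]=\exp\Big(\sum_{n\ge1}\frac{z^n}{n}E[e^{-\theta S_n};\,S_n\ge0]\Big).$$

Take $z=q<1$. With $\theta=1$ the left side is the quantity $\alpha$ of Theorem 7, and with $\theta=0$ it is $\beta/(1-q)$. Hence

$$\alpha=\exp\Big(\sum_{n\ge1}\frac{q^n}{n}E[e^{-S_n};S_n\ge0]\Big),\qquad\beta=\exp\Big(-\sum_{n\ge1}\frac{q^n}{n}Pr\{S_n<0\}\Big).$$

For $q=1$ the same formulas follow by letting $z\uparrow1$, using monotone convergence for $\alpha$ and Abel's theorem for $\beta$. The series converge by (5). In both cases $\alpha/\beta=\Gamma_q$.

## References

- Aldous, D. 1992. "Greedy search on the binary tree with random edge-weights". *Combin. Probab. Comput.* 1, pp 281-293.
- Arıkan, E. 1996. "An inequality on guessing and its application to sequential decoding". *IEEE Trans. Inform. Theory* 42, pp 99-105.
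- Coughlan, J.M. and Yuille, A.L. 2002. "Bayesian A\* tree search with expected O(N) node expansions: applications to road tracking". *Neural Computation* 14.
- Dechter, R. and Pearl, J. 1985. "Generalized best-first search strategies and the optimality of A\*". *J. ACM* 32, pp 505-536.
- Feldman, D. 1962. "Contributions to the 'two-armed bandit' problem". *Ann. Math. Statist.* 33, pp 847-856.
- Feller, W. 1971. **An Introduction to Probability Theory and Its Applications**, Vol. II, 2nd ed. Wiley.
- Gallager, R.G. 1968. **Information Theory and Reliable Communication**. Wiley.
- Geman, D. and Jedynak, B. 1996. "An active testing model for tracking roads in satellite images". *IEEE Trans. PAMI* 18, pp 1-14.
- Gittins, J.C. 1979. "Bandit processes and dynamic allocation indices". *J. Roy. Statist. Soc. B* 41, pp 148-177.
- Jacobs, I.M. and Berlekamp, E.R. 1967. "A lower bound to the distribution of computation for sequential decoding". *IEEE Trans. Inform. Theory* 13, pp 167-174.
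- Jelinek, F. 1969. "Fast sequential decoding algorithm using a stack". *IBM J. Res. Develop.* 13, pp 675-685.
- Massey, J.L. 1972. "Variable-length codes and the Fano metric". *IEEE Trans. Inform. Theory* 18, pp 196-198.
- Pratt, J.W. 1964. "Risk aversion in the small and in the large". *Econometrica* 32, pp 122-136.
- Rodman, L. 1978. "On the many-armed bandit problem". *Ann. Probab.* 6, pp 491-498.
- Spitzer, F. 1956. "A combinatorial lemma and its application to probability theory". *Trans. Amer. Math. Soc.* 82, pp 323-339.
- Stacey, A.M. 1999. "Searches on a binary tree with random edge-weights". *Combin. Probab. Comput.* 8.
- Tuisov, A. 2026. "Search as computation allocation". arXiv:2607.27871.
- Weiss, G. 1988. "Branching bandit processes". *Probab. Engrg. Inform. Sci.* 2, pp 269-278.
- Whittle, P. 1981. "Arm-acquiring bandits". *Ann. Probab.* 9, pp 284-292.
- Zigangirov, K.Sh. 1966. "Some sequential decoding procedures". *Probl. Peredachi Inform.* 2(4), pp 13-25.
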